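# Multiple-Index Stochastic Frontier Models With Gaussian Covariates: Minimax Rates and the Angles Between the Indices

Claude

*Autonomous unpublished manuscript*

**Abstract:** The multiple-index stochastic frontier model gives separate indices to the frontier, the inefficiency and the noise. We ask how different these indices must be for the distinction to help. We assume Gaussian covariates with known covariance, nondegenerate normal noise, half-normal inefficiency whose scale may be arbitrarily small, and bounded link functions of Hölder smoothness $s\ge1$. Let $\theta_1$ and $\theta_3$ be the sines of the angles that the inefficiency index makes with the frontier and noise indices. For every configuration of known indices, the minimax rate for the frontier, in $L_2$ and at the mean covariate value, is
$$n^{-1/6}\vee\min\{n^{-s/(6s+1)},\,(n\theta_1)^{-1/4},\,(n\theta_3)^{-1/5}\}.$$
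For unknown $k$-sparse indices in dimension $p$, a single estimator attains this $L_2$ rate plus $\{k\log(np)/n\}^{1/6}$, without knowing the angles or the smoothness. For independent covariates in high dimension, the sum is optimal on a range of angles that contains all the transitions. Such adaptation is impossible at a point, even for orthogonal indices.

*Key words and phrases:* High-dimensional covariates, Minimax rate, Multiple-index models, Singular information, Stochastic frontier.

## 1. Introduction

Efficiency analysis has to distinguish a low production frontier from a large shortfall below it. The stochastic frontier model of Aigner et al. (1977) does so through the skewness of the shortfall. To let many covariates act on every part of that model, Lin et al. (2023) proposed
$$Y=f_1(\mathbf X'\boldsymbol\beta_1)+f_2(\mathbf X'\boldsymbol\beta_2)\alpha+f_3(\mathbf X'\boldsymbol\beta_3)\varepsilon,\tag{1.1}$$
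where $\mathbf X\in\mathbb R^p$, the inefficiency is $\alpha\sim-|N(0,1)|$, the noise is $\varepsilon\sim N(0,1)$, and the functions and sparse indices are unknown. Under regularity conditions they proved selection consistency, semiparametric efficiency, and asymptotic normality of the function estimators at the usual rate $n^{-2/5}$.

That rate cannot be uniform over small inefficiency. When the three functions are constants, the information matrix is singular at $f_2=0$, and the frontier is estimated there at the rate $n^{-1/6}$ (Lee, 1993; Rotnitzky et al., 2000; Hallin and Ley, 2014). Zhang (2026) recently obtained precision bounds near this point for panels with a parametric frontier. Nonparametric frontiers have been estimated by local likelihood (Kumbhakar et al., 2007) and by local third moments (Simar et al., 2017). To our knowledge, their minimax rate over classes containing small inefficiency has not been determined, even with one covariate.

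Model (1.1) contains a second source of information. If $\boldsymbol\beta_1$ and $\boldsymbol\beta_2$ are not parallel, one can move $\mathbf X$ so that the inefficiency changes while the frontier stays fixed. Parmeter et al. (2017) used this idea with separate variables for the frontier and the inefficiency. In (1.1), however, separation is a matter of degree. In the liquor data of Lin et al. (2023), for example, per capita GDP and lagged sales enter both indices. How far apart must the indices be to make the frontier easier to estimate, and how much is gained?

We answer this question for Gaussian covariates with known covariance and bounded links of smoothness $s\ge1$. Let $\rho_j$ be the correlation between $\mathbf X'\boldsymbol\beta_j$ and $\mathbf X'\boldsymbol\beta_2$, and put $\theta_j=(1-\rho_j^2)^{1/2}$. With $1/0=\infty$, define
$$r_n=r(n)=n^{-1/6}\vee\min\big\{n^{-s/(6s+1)},\ (n\theta_1)^{-1/4},\ (n\theta_3)^{-1/5}\big\}.\tag{1.2}$$
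We show that $r_n$ is the minimax rate for known indices, with no logarithmic loss. Coinciding indices give $n^{-s/(6s+1)}$. Once $\theta_1\ge n^{-1/3}$ or $\theta_3\ge n^{-1/6}$, the whole frontier is estimated as accurately, in order, as a constant frontier. In between are two rates that do not depend on the smoothness. We then show that unknown sparse indices add at most $\{k\log(np)/n\}^{1/6}$ to the integrated error, whereas they can remove the entire gain at a given point.

Our construction draws on several earlier ideas. Estimating inefficiency from the third moment goes back to Olson et al. (1980), and our bias correction is an orthogonal moment in the sense of Chernozhukov et al. (2018). Jiang et al. (2010) estimated additive components under nearly collinear covariates by integrating a derivative, with an effective sample size corresponding to $n\theta_1^2$. We estimate increments on the same principle, integrating by parts as in Härdle and Stoker (1989). In their additive model, Jiang et al. (2010) fix the constant of integration by a normalisation. Here it must be learned from the skewness, and the intermediate rates come from combining the two steps. Ray and Schmidt-Hieber (2016) gave minimax theory for a function observed through one nonlinear link. In (1.1), three powers of $f_2$ are observed together, and two of them are confounded with other unknown functions.

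Section 2 constructs the estimators, Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the Appendix.

## 2. Estimation procedure

We observe $n$ independent copies of $(\mathbf X,Y)$. Write $T_j=\mathbf X'\boldsymbol\beta_j$ and $F_j(\mathbf x)=f_j(\mathbf x'\boldsymbol\beta_j)$. Let $\|\cdot\|_q$ be the $L_q$ norm under the law of $\mathbf X$, and $\phi$ the standard normal density. A dot denotes a derivative.

Put $\ell=\lceil s\rceil-1$. Let $\mathcal H(s,L)$ consist of the functions on $\mathbb R$ whose derivatives of orders $0,\dots,\ell$ are bounded by $L$ and satisfy $|f^{(\ell)}(u)-f^{(\ell)}(z)|\le L|u-z|^{s-\ell}$. Fix $L\ge2$ and $\bar s\ge1$, and assume the following.

**(C1)** $\mathbf X\sim N(\mathbf 0,\boldsymbol\Sigma)$, where $\boldsymbol\Sigma$ is known and positive definite. The indices are scaled so that $\boldsymbol\beta_j'\boldsymbol\Sigma\boldsymbol\beta_j=1$.

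**(C2)** The variables $\mathbf X$, $\alpha\sim-|N(0,1)|$ and $\varepsilon\sim N(0,1)$ are independent.

**(C3)** For some $s\in[1,\bar s]$, the triple $\boldsymbol f=(f_1,f_2,f_3)$ belongs to
$$\mathcal F(s,L)=\{\boldsymbol f\in\mathcal H(s,L)^3:\ f_2\ge0,\ f_3\ge1/L\}.$$

In particular, the links are $L$-Lipschitz. The positive constants $c$ and $C$ depend only on $(L,\bar s)$ and may change from line to line.

We divide the data into four equal subsamples. In this section and in the proofs of upper bounds, $n$ denotes the size of each subsample. This convention affects only constants.

### 2.1 Pilot estimation

The first three cumulants of $\alpha$ are $\kappa_1=-\sqrt{2/\pi}$, $\kappa_2=1-2/\pi$ and $\kappa_3=\kappa_1(4/\pi-1)$. The conditional mean, variance and third central moment of $Y$ are
$$m=F_1+\kappa_1F_2,\qquad v=F_3^2+\kappa_2F_2^2,\qquad \kappa_3F_2^3.\tag{2.3}$$

For $0<\delta\le1$ and $u_0\in\mathbb R$, there is a set $\mathcal N(\delta,u_0)$ of at most $e^{C/\delta}$ functions bounded by $L$ that approximates every $f\in\mathcal H(1,L)$ with error at most $C\delta\{1+(u-u_0)^2\}$ at $u$. To construct it, take a uniform net of radius $\delta(1+i^2)$ on each interval $[u_0+i,u_0+i+1)$, $i\in\mathbb Z$. Its log-cardinality is at most $C/\{\delta(1+i^2)\}$, and these bounds are summable. For different $u_0$ we use translates of one ordered net, and ties are broken by that order.

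Take a weight $\omega(\mathbf x)\in[0,1]$, a finite set $\Gamma$ of index triples, and three such nets $\mathcal N_j$. On the first subsample, let $\hat m$ be the $\omega$-weighted least squares fit of $Y$ over
$$g_1(\mathbf x'\boldsymbol\gamma_1)+\kappa_1g_2(\mathbf x'\boldsymbol\gamma_2),\qquad g_j\in\mathcal N_j,\quad\boldsymbol\gamma\in\Gamma.$$
On the second, let $\hat v$ be the corresponding fit of $(Y-\hat m)^2$ over $g_3^2(\mathbf x'\boldsymbol\gamma_3)+\kappa_2g_2^2(\mathbf x'\boldsymbol\gamma_2)$. The *global pilots* use $\omega=1$ and $\mathcal N_j=\mathcal N(n^{-1/3},0)$.

Define
$$W_1=\frac Y{\kappa_1},\qquad W_2=\frac{(Y-\hat m)^2}{\kappa_2},\qquad W_3=\frac{(Y-\hat m)^3-3\hat v(Y-\hat m)}{\kappa_3}.$$
Given the pilots, a new observation satisfies
$$E(W_1|\mathbf X)=F_2+\frac{F_1}{\kappa_1},\quad E(W_2|\mathbf X)=F_2^2+\frac{F_3^2}{\kappa_2}+B_2,\quad E(W_3|\mathbf X)=F_2^3+B_3,\tag{2.4}$$
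where $\kappa_2B_2=(m-\hat m)^2$ and $\kappa_3B_3=3(v-\hat v)(m-\hat m)+(m-\hat m)^3$. Hence
$$|B_2|+|B_3|\le C\Delta,\qquad \Delta=(\hat m-m)^2+(\hat v-v)^2.$$

### 2.2 Estimation with given indices

To estimate $f_2(t)$, put $I=[t,t+2]$, $\nu=\min_I\phi$ and $N=n\nu$. If $N<1$, set $\hat f_2(t)=0$. Otherwise let
$$r=r(N),\qquad h=1/(Nr^6),\qquad b=N^{-1/3}.$$
Since $N^{-1/6}\le r\le N^{-1/7}$, we have
$$b\le h\le1,\qquad b\le r^2\le 1,\qquad (Nh)^{-1/2}=r^3.\tag{2.5}$$

Here we use *local pilots*, for which $\Gamma=\{\boldsymbol\beta\}$, $\omega=\nu1_I(T_2)/\phi(T_2)$ and $\mathcal N_j=\mathcal N(b,\rho_jt)$. For a function $\varphi$ of an observation, let
$$Q\varphi=E\{\varphi\,1_I(T_2)/\phi(T_2)\},$$
and let $Q_n\varphi$ be the corresponding average over the third subsample. The statistic
$$\hat M(\psi)=h^{-1}Q_n\big[W_3\,\psi\{(T_2-t)/h\}\,1(t\le T_2\le t+h)\big]$$
estimates $\int_0^1f_2^3(t+hz)\psi(z)\,dz$. The next step depends on which term attains the minimum in $r(N)$.

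*Case I: the term $N^{-s/(6s+1)}$.* Let $\hat\Pi$ minimise the strictly convex function
$$\tfrac14\int_0^1\Pi^4-\hat M(\Pi)\tag{2.6}$$
over polynomials of degree at most $\ell$. Take $\hat f_2(t)$ to be $\hat\Pi(0)$, truncated to $[0,L]$.

*Case II: one of the angle terms.* For $(N\theta_1)^{-1/4}$, put $j=1$ and $(T_*,\rho,\theta)=(T_1,\rho_1,\theta_1)$. For $(N\theta_3)^{-1/5}$, put $j=2$ and $(T_*,\rho,\theta)=(T_3,\rho_3,\theta_3)$. Then $Z=(T_*-\rho T_2)/\theta$ is standard normal and independent of $T_2$.

We first estimate the increments of $f_2^j$. Fix a continuously differentiable probability density $K$ with compact support. For $u\in[t,t+h]$, let $w_u$ be the compactly supported Lipschitz function with $\dot w_u=b^{-1}(1_{[u,u+b]}-1_{[t,t+b]})$. Put
$$H_u=\frac{\dot w_u(T_2)K(Z)-(\rho/\theta)w_u(T_2)\dot K(Z)}{\phi(Z)},\qquad \hat D(u)=Q_n(W_jH_u).\tag{2.7}$$
The weight $H_u$ removes functions of $T_*$, so $\hat D(u)$ estimates $f_2^j(u)-f_2^j(t)$.

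The third moment now has to supply only one number. With $\Psi(y)=\operatorname{sgn}(y)|y|^{3/j}$, let $\hat a$ be the unique solution of
$$h^{-1}\int_t^{t+h}\Psi\{\hat a+\hat D(u)\}\,du=\hat M(1),\tag{2.8}$$
and set $\hat f_2(t)=L\wedge(\hat a\vee0)^{1/j}$.

Finally, put $\hat F_2(\mathbf x)=\hat f_2(\mathbf x'\boldsymbol\beta_2)$ and $\hat F_1=\hat m-\kappa_1\hat F_2$, using the global pilot with $\Gamma=\{\boldsymbol\beta\}$.

### 2.3 Selection of the indices and the smoothness

Suppose each index has at most $k$ nonzero entries, and put $d=k\log(np)$. Take an $n^{-2}$-net of the $k$-sparse unit vectors in the norm $(\boldsymbol\gamma'\boldsymbol\Sigma\boldsymbol\gamma)^{1/2}$, with at most $(3n^2p)^k$ elements. Let $\Gamma$ be the set of triples from this net.

For each $\boldsymbol\gamma\in\Gamma$ and each $\tilde s\in\{1,1+1/n,1+2/n,\dots\}\cap[1,\bar s]$, compute the estimator of $F_2$ in Section 2.2 with $(\boldsymbol\gamma,\tilde s,2L)$ in place of $(\boldsymbol\beta,s,L)$. This gives a family $\mathcal G$ of candidates with $\log|\mathcal G|\le Cd$. Gaïffas and Lecué (2007) used such a grid for single-index regression.

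The responses $W_3$ concern $F_2^3$, whereas the loss concerns $F_2$. We therefore select by pairwise tests adapted to the loss, in the manner of Yatracos (1985) and Baraud (2021). For $G,\tilde G\in\mathcal G$, put
$$A=(G+\tilde G)/2,\qquad U=(G-\tilde G)/2,\qquad V=U|U|/A^2,$$
with $V=0$ where $A=0$. The candidates are nonnegative, so $|V|\le1$.

Form $W_3$ from the global pilots over $\Gamma$, and let $\overline W_3$ be its truncation to $[-\sqrt{n/d},\sqrt{n/d}]$. On the fourth subsample compute
$$S(G,\tilde G)=\frac1n\sum_{i=1}^nV(\mathbf X_i)\{\overline W_{3i}-A^3(\mathbf X_i)\}.$$
The adaptive estimators are
$$\hat F_2^{Ad}=\arg\min_{G\in\mathcal G}\max_{\tilde G\in\mathcal G}S(\tilde G,G),\qquad \hat F_1^{Ad}=\hat m-\kappa_1\hat F_2^{Ad}.\tag{2.9}$$
They require only $\boldsymbol\Sigma$, $k$, $L$ and $\bar s$.

## 3. Asymptotic properties

All statements hold for $n\ge n_0(L,\bar s)$. The dimension, the indices and the functions may depend on $n$. We begin with the estimator of the inefficiency scale.

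**Proposition 1.** *Under Conditions (C1)–(C3), the estimator of Section 2.2 satisfies*
$$E|\hat f_2(t)-f_2(t)|^3\le Cr_n^3\,\phi(|t|+2)^{-3/4},\qquad t\in\mathbb R.$$
*Consequently, $E\|\hat F_2-F_2\|_3^3\le Cr_n^3$.*

The first theorem shows that this rate is optimal for every configuration of indices.

**Theorem 1.** *Assume Conditions (C1)–(C3), with $\boldsymbol\beta_1,\boldsymbol\beta_2,\boldsymbol\beta_3$ and $s$ known. For $j=1,2$,*
$$cr_n\le\inf_{\tilde F}\sup_{\boldsymbol f\in\mathcal F(s,L)}E\|\tilde F-F_j\|_2\le Cr_n,$$
*where the infimum is over all estimators. The same bounds hold for the loss $|\tilde F(\mathbf 0)-F_j(\mathbf 0)|$.*

**Remark 1.** The exponents can be read from the lower bound. Add a bump of height $a$ and width $h$ to $f_2=0$, and offset it in $f_1$ and $f_3$. The mean, variance and third moment then change by about $a\theta_1/h$, $a^2\theta_3/h$ and $a^3$. The evidence for the bump is at most of order
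$$nh\,(a^2\theta_1^2/h^2+a^4\theta_3^2/h^2+a^6),\qquad a^{1/s}\le h\le1.$$
Narrow bumps are exposed by the first two moments, and wide bumps by the third. Balancing the last term against each of the others gives $n\theta_1a^4$ and $n\theta_3a^5$. The two extreme widths give the other two rates.

Table 1 lists the transitions. When both angles are positive, the better of the two resulting rates applies. The second row shows that a distinct noise index can give the full gain even when the frontier and the inefficiency share an index.

Table 1: Transitions of the minimax rate with known indices.

| Configuration | Rate $n^{-s/(6s+1)}$ | Intermediate rate | Rate $n^{-1/6}$ |
|---|---|---|---|
| $\boldsymbol\beta_3=\boldsymbol\beta_2$ | $\theta_1\le n^{-(2s+1)/(6s+1)}$ | $(n\theta_1)^{-1/4}$ | $\theta_1\ge n^{-1/3}$ |
| $\boldsymbol\beta_1=\boldsymbol\beta_2$ | $\theta_3\le n^{-(s+1)/(6s+1)}$ | $(n\theta_3)^{-1/5}$ | $\theta_3\ge n^{-1/6}$ |

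We turn to unknown indices. Let $\mathcal P_k(\theta_1,\theta_3)$ be the class of models with $\boldsymbol f\in\mathcal F(s,L)$ and $k$-sparse indices whose two sines are at least $\theta_1$ and $\theta_3$, respectively.

**Theorem 2.** *Assume Conditions (C1)–(C3), and let $d=k\log(np)\le n/2$. For $j=1,2$ the following hold.*

*(a) For all $k$-sparse indices, with $r_n$ evaluated at the true angles and smoothness,*
$$E\|\hat F_j^{Ad}-F_j\|_2\le C\{r_n+(d/n)^{1/6}\}.$$

*(b) If $\boldsymbol\Sigma=\mathbf I$, $k\ge2$, $p\ge n\vee k^2$, $\theta_1\le(d/n)^{1/3}$ and $\theta_3\le(d/n)^{1/6}$, then*
$$\inf_{\tilde F}\sup_{\mathcal P_k(\theta_1,\theta_3)}E\|\tilde F-F_j\|_2\ge c\{r_n+(d/n)^{1/6}\}.$$

Part (a) gives consistency whenever $k\log(np)=o(n)$. It needs no lower bound on the nonzero coefficients, on the slopes of the links or on $f_2$.

The range of angles in (b) contains every transition in Table 1. If either angle is beyond that range, then $r_n=n^{-1/6}$. There our results place the minimax risk between $cn^{-1/6}$ and $C(d/n)^{1/6}$, and we have not determined its exact dependence on $d$.

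For known indices, the integrated and pointwise rates agree. This is no longer so for unknown indices. Let $\mathbf e_i$ be the $i$th coordinate vector.

**Theorem 3.** *Assume Conditions (C1)–(C3) with $\boldsymbol\Sigma=\mathbf I$ and $p\ge2$. Suppose it is known only that $(\boldsymbol\beta_1,\boldsymbol\beta_2,\boldsymbol\beta_3)$ equals $(\mathbf e_1,\mathbf e_2,\mathbf e_1)$ or $(\mathbf e_2,\mathbf e_1,\mathbf e_2)$. Then, for $j=1,2$,*
$$\inf_{\tilde F}\sup_{\boldsymbol\beta,\ \boldsymbol f\in\mathcal F(s,L)}E|\tilde F(\mathbf 0)-F_j(\mathbf 0)|\ge cn^{-s/(6s+1)}.$$

Both configurations have $\theta_1=\theta_3=1$, so either one alone permits the pointwise rate $n^{-1/6}$. Uncertainty about which direction carries the inefficiency removes the whole gain from separation at that point.

## 4. Concluding Remarks

Under Conditions (C1)–(C3), the value of distinct indices in (1.1) is governed by two angles. The conditional mean and variance reveal increments of the inefficiency, the skewness reveals its level, and the best way of combining them gives (1.2).

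Our estimators search over large nets, and we make no claim of computational efficiency. They also use the known Gaussian design. It would be useful to have a practical version for an unknown design, and to close the factor $d^{1/6}$ left for well-separated unknown indices. Another question is how (1.2) passes to the regular rate as a lower bound on $f_2$ increases.

## Appendix

### A.1 Three lemmas

**Lemma 1.** *The global pilots satisfy $E\|\Delta\|_1\le C(n^{-2/3}+n^{-1}\log|\Gamma|)$, for $\Gamma=\{\boldsymbol\beta\}$ and for the set $\Gamma$ of Section 2.3. The local pilots satisfy $E(Q\Delta)^2\le CN^{-4/3}$.*

*Proof.* Let $R$ be a response with bounded regression function $g_0$ and uniformly subexponential conditional tails. Let $\hat g$ be its weighted least squares fit over $J$ uniformly bounded functions. The variable $\zeta_g=\omega\{(R-g)^2-(R-g_0)^2\}$ has mean $\mu_g=E\{\omega(g-g_0)^2\}$, and $E|\zeta_g|^i\le i!\,C^i\mu_g$ for $i\ge2$. For a small constant $c$, therefore,
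$$Ee^{\pm c\zeta_g}\le\exp(\pm c\mu_g+c\mu_g/2).$$
By Markov's inequality and a union bound, with probability at least $1-2e^{-x}$ the sample mean of every $\zeta_g$ is within $\mu_g/2+(\log J+x)/(cn)$ of $\mu_g$. On that event,
$$\mu_{\hat g}\le3\min_g\mu_g+C(\log J+x)/n.\tag{A.1}$$

Apply this first to $R=Y$. Then apply it, given $\hat m$, to $R=(Y-\hat m)^2$. In the second application $g_0=v+(m-\hat m)^2$, so $(g_0-v)^2\le C(m-\hat m)^2$.

For the global pilots, $m$ and $v$ have squared approximation errors at most $Cn^{-2/3}$, and $\log J\le Cn^{1/3}+\log|\Gamma|$. For the local pilots, $\mu_g=\nu Q(g-g_0)^2$ and $Q(T_j-\rho_jt)^4\le C$. The squared approximation errors under $Q$ are thus at most $CN^{-2/3}$, and $\log J\le CN^{1/3}$. Divide (A.1) by $\nu$ in the local case, and integrate the tail bounds. ∎

**Lemma 2.** *Let $q\in\{3/2,3\}$ and $\Psi(y)=\operatorname{sgn}(y)|y|^q$. Let $g\ge0$ and $e$ be bounded measurable functions on an interval, and let $\langle\cdot\rangle$ denote the average over it. Put $\lambda=g^{q-1}/\langle g^{q-1}\rangle$, with $\lambda=0$ if the denominator vanishes. For every real $\delta$,*
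$$|\delta|^q\le C\big|\langle\Psi(g+\delta+e)-g^q\rangle\big|+C\langle(1+\lambda)|e|^q\rangle.$$

*Proof.* We have $\Psi(g+y)-\Psi(g)=qy\int_0^1|g+zy|^{q-1}dz$. The integral is continuous, positive for $(g,y)\ne(0,0)$, and homogeneous of degree $q-1$. It therefore lies between constant multiples of $g^{q-1}+|y|^{q-1}$.

Take $y=\delta+e$ with $\delta\neq0$. If $|e|\le|\delta|/2$, then $y$ has the sign of $\delta$ and $|y|\ge|\delta|/2$. Otherwise $|\delta|\le2|e|$ and $|y|\le3|e|$. In both cases,
$$\operatorname{sgn}(\delta)\{\Psi(g+\delta+e)-g^q\}\ge c|\delta|(g^{q-1}+|\delta|^{q-1})-C|e|(g^{q-1}+|e|^{q-1}).$$
The average of the right side is
$$\langle g^{q-1}\rangle\{c|\delta|-C\langle\lambda|e|\rangle\}+c|\delta|^q-C\langle|e|^q\rangle.$$
If the expression in braces is nonnegative, the claim follows. If it is negative, Jensen's inequality gives $|\delta|^q\le C\langle\lambda|e|^q\rangle$. ∎

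**Lemma 3.** *Let $P$ and $\tilde P$ be laws of one observation satisfying (C1)–(C3) with the same $\boldsymbol\Sigma$. Their Kullback–Leibler divergence satisfies*
$$\mathrm{KL}(P,\tilde P)\le C\big(\|m-\tilde m\|_2^2+\|v-\tilde v\|_2^2+\|F_2^3-\tilde F_2^3\|_2^2\big).$$

*Proof.* Condition on $\mathbf X$ and use the parameters $(m,v,a)$, where $a=F_2(\mathbf X)$. They lie in the compact convex set
$$|m|\le2L,\qquad0\le a\le L,\qquad\kappa_2a^2+L^{-2}\le v\le2L^2.$$
Put $\tau^2=v-\kappa_2a^2$, $\sigma^2=\tau^2+a^2$ and $z=y-m+\kappa_1a$. With $\Phi$ the standard normal distribution function, the conditional density is
$$e^{l(y)}=2\sigma^{-1}\phi(z/\sigma)\,\Phi\{-az/(\tau\sigma)\}.$$
All derivatives of $\log\Phi$ grow at most polynomially. Hence the parameter derivatives of $l$ up to order three are bounded by $C(1+|y|)^C$.

The characteristic function at $x$ is $e^{ixm-vx^2/2}R(ax)$, where
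$$R(x)=e^{\kappa_2x^2/2}Ee^{ix(\alpha-\kappa_1)},\qquad\dot R(0)=\ddot R(0)=0.$$
Since $\tau\ge1/L$, we may differentiate the Fourier inversion formula. It shows that the first two $a$-derivatives of $e^l$, and therefore of $l$, vanish at $a=0$. Thus $|\partial l/\partial a|\le Ca^2(1+|y|)^C$. Integration along a segment in the parameter set gives
$$|l-\tilde l|\le C(|m-\tilde m|+|v-\tilde v|+|a^3-\tilde a^3|)(1+|y|)^C.$$
The conditional divergence is at most
$$\int(e^l-e^{\tilde l})(l-\tilde l)\,dy\le\int(e^l+e^{\tilde l})(l-\tilde l)^2dy.$$
Each conditional moment of $Y$ is uniformly bounded, so averaging over $\mathbf X$ completes the proof. ∎

### A.2 Proof of Proposition 1

It suffices to prove
$$E|\hat f_2(t)-f_2(t)|^3\le Cr(N)^3.\tag{A.2}$$
Indeed, $r(N)\le\nu^{-1/4}r_n$, $\nu\ge\phi(|t|+2)$, and $\int\phi(t)\phi(|t|+2)^{-3/4}dt<\infty$. If $N<1$, then $r(N)>1$ and (A.2) is immediate. Assume $N\ge1$.

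Given the pilots, $E(|W_j|^3|\mathbf X)\le C$. Also $1/\phi\le1/\nu$ on $I$. For a function $H$ of $\mathbf X$, Rosenthal's inequality therefore yields
$$E|(Q_n-Q)(W_jH)|^3\le C\{(QH^2/N)^{3/2}+Q|H|^3/N^2\}.\tag{A.3}$$
Under $Q$, the variable $T_2$ has Lebesgue measure on $I$. For $|\psi|\le1$, it follows from (A.3), (2.4), Lemma 1 and (2.5) that
$$E\Big|\hat M(\psi)-\int_0^1f_2^3(t+hz)\psi(z)\,dz\Big|\le C\{(Nh)^{-1/2}+N^{-2/3}/h\}\le Cr^3.\tag{A.4}$$

*Case I.* Here $r\ge N^{-s/(6s+1)}$, so $h^s\le r$. Write $\|\cdot\|$ for the supremum norm on $[0,1]$. Let $f(z)=f_2(t+hz)$, and let $\Pi_0$ be its Taylor polynomial of degree $\ell$ at zero. Then $\Pi_0(0)=f_2(t)$ and $\|f-\Pi_0\|\le Lr$.

Let $\xi$ be the supremum of the error in (A.4) over polynomials $\psi$ of degree at most $\ell$ with $\|\psi\|\le1$. Applying (A.4) to the monomials gives $E\xi\le Cr^3$.

Put $\Lambda=\hat\Pi-\Pi_0$. The first-order condition for (2.6) is $\int\hat\Pi^3\Lambda=\hat M(\Lambda)$. Hence
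$$\int(\hat\Pi^3-\Pi_0^3)\Lambda\le\|\Lambda\|\{\xi+Cr(\|\Pi_0\|^2+r^2)\}.$$
The left side equals $\int(\hat\Pi^2+\hat\Pi\Pi_0+\Pi_0^2)\Lambda^2$, which is at least $c\int(\Pi_0^2+\Lambda^2)\Lambda^2$. A product of nonzero polynomials is nonzero, so compactness gives $\int\Pi^2\Lambda^2\ge c\|\Pi\|^2\|\Lambda\|^2$ for all polynomials of degree at most $\ell$. Consequently, for a constant $C_1$,
$$(\|\Pi_0\|^2+\|\Lambda\|^2)\|\Lambda\|\le C_1(\xi+r\|\Pi_0\|^2+r^3).$$
Thus either $\|\Lambda\|\le C_1r$ or $\|\Lambda\|^3\le C_1(\xi+r^3)$. This proves (A.2).

*Case II.* Here $r^{3+j}\ge1/(N\theta)$, so
$$\theta^{-1}\sqrt{h/N}=1/(N\theta r^3)\le r^j.\tag{A.5}$$
Put $g=f_2^j$, $q=3/j$ and $e(u)=\hat D(u)-g(u)+g(t)$.

The function $w_u$ is bounded by one and supported in $[t,t+2h]\subset I$. Under $Q$, the pair $(T_2,Z)$ has density $1_I(y)\phi(z)$. For any Lipschitz $g_*$, integration by parts gives
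$$Q\{g_*(T_*)H_u\}=\iint g_*(\rho y+\theta z)\Big(\partial_y-\frac\rho\theta\partial_z\Big)\{w_u(y)K(z)\}\,dy\,dz=0.$$
Since $\int K=1$, $\int\dot K=0$ and $g$ is Lipschitz,
$$Q\{g(T_2)H_u\}=\int g\dot w_u=g(u)-g(t)+O(b).$$

By (2.4), the conditional bias of $\hat D(u)$ is at most $Cb$ when $j=1$. When $j=2$ there is the additional term
$$|Q(B_2H_u)|\le C(b^{-1}+\theta^{-1})Q\Delta.$$
By Lemma 1, its root mean square is at most $C(b+N^{-2/3}/\theta)$. Since $N^{-2/3}\le\sqrt{h/N}$, this is at most $Cr^2$ by (2.5) and (A.5).

For the stochastic error, $Q|H_u|^i\le C(b^{1-i}+h\theta^{-i})$ for $i=2,3$. As $Nh\ge Nb\ge1$, the right side of (A.3) is at most
$$C\{(Nb)^{-1/2}+\theta^{-1}\sqrt{h/N}\}^3\le Cr^{3j}.$$
Together these bounds give $E|e(u)|^q\le Cr^3$ uniformly in $u$. For $j=2$ we have used $q\le2$.

Apply Lemma 2 on $[t,t+h]$ with $\delta=\hat a-g(t)$, so that $g+\delta+e=\hat a+\hat D$. The weight $\lambda$ is nonrandom and has average at most one. Equations (2.8) and (A.4) therefore give $E|\delta|^q\le Cr^3$. Since $|\hat f_2(t)-f_2(t)|^3\le|\delta|^q$, (A.2) follows. ∎

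### A.3 Proof of Theorem 1

*Upper bounds.* Proposition 1 and Lemma 1 cover both integrated losses and $F_2(\mathbf 0)$. For $F_1(\mathbf 0)=m(\mathbf 0)-\kappa_1F_2(\mathbf 0)$, it remains to estimate $m(\mathbf 0)$.

The event $\mathcal A=\{|T_1|\vee|T_2|\le n^{-1/4}\}$ has known probability. Writing $T_1=\rho_1T_2+\theta_1Z$ with an independent standard normal $Z$ shows that $P(\mathcal A)\ge cn^{-1/2}$. The sample mean of $Y1_{\mathcal A}/P(\mathcal A)$ thus estimates $m(\mathbf 0)$ with bias and standard deviation at most $Cn^{-1/4}\le Cr_n$.

*Lower bounds.* We use the following consequence of Theorems 2.2 and 2.5 of Tsybakov (2009). Suppose the targets under $P_0,\dots,P_J$ are pairwise at least $\delta$ apart. Then the minimax risk is at least $c\delta$ in either of two cases:

- $J=1$ and $n\mathrm{KL}(P_1,P_0)\le1$;
- $J\ge2$ and $\max_in\mathrm{KL}(P_i,P_0)\le(\log J)/10$.

By reflecting the links if necessary, assume $\rho_1,\rho_3\ge0$. For a small function $g\ge0$, let $P_g$ be the model with
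$$f_1=-\kappa_1g,\qquad f_2=g,\qquad f_3=(1-\kappa_2g^2)^{1/2}.$$
Let $P_0$ correspond to $g=0$. Under $P_g$,
$$m=\kappa_1\{g(T_2)-g(T_1)\},\qquad v-1=\kappa_2\{g^2(T_2)-g^2(T_3)\}.$$
Note that $E(T_2-T_j)^2=2(1-\rho_j)\le2\theta_j^2$. If $g\le2a$ and $|\dot g|\le Ca/h$, Lemma 3 gives
$$\mathrm{KL}(P_g,P_0)\le C(a^2\theta_1^2/h^2+a^4\theta_3^2/h^2+a^6).\tag{A.6}$$

If also $g$ is supported in $[-h,h]$ with $h\le1$, the right side may be multiplied by $h$. To see this, note that $g(T_2)-g(T_j)$ vanishes unless one of the two indices lies in $[-h,h]$. Given that either index equals $u\in[-h,h]$, the conditional mean of $(T_2-T_j)^2$ is $(1-\rho_j)^2u^2+\theta_j^2\le2\theta_j^2$.

Put $a=c_0r_n$, with $c_0$ a small constant. If $r_n=n^{-1/6}$, take $g\equiv a$. Then $m=0$, $v=1$ and $n\mathrm{KL}(P_g,P_0)\le Cc_0^6\le1$. This proves all the lower bounds in that case.

Otherwise $r_n$ is at most each term of the minimum in (1.2). Then $h=1/(nr_n^6)<1$ satisfies
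$$r_n\le h^s,\qquad\theta_1\le hr_n^2,\qquad\theta_3\le hr_n.$$
Hence $n$ times the right side of (A.6) is at most $Cc_0^2/h$.

Fix a smooth function $\chi$ supported in $(-1/2,1/2)$, with $0\le\chi\le1=\chi(0)$. We use functions
$$g(u)=a\sum_iz_i\chi(u/h-i),\qquad z_i\in\{0,1\}.$$
For $0\le i\le\ell+1$, the $i$th derivatives of $g$ and of $(1\pm\kappa_2g^2)^{1/2}-1$ are bounded by $Cah^{-i}$. Their $\ell$th derivatives therefore have $(s-\ell)$-Hölder constants at most $Cah^{-s}\le Cc_0$. The links belong to $\mathcal F(s,L)$ when $c_0$ is small.

For the pointwise loss, take $g(u)=a\chi(u/h)$. The targets differ from those of $P_0$ by at least $ca$, and $n\mathrm{KL}(P_g,P_0)\le Cc_0^2\le1$.

For the integrated loss, sum over $i=1,\dots,B$, where $B=\lceil8/h\rceil$. The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) gives the zero vector and $J\ge2^{B/8}$ other binary vectors, at mutual Hamming distances at least $B/8$. All bumps lie in $[0,10]$, where $\phi\ge c$. The targets are thus at least $ca$ apart in $L_2$. Finally, $n\mathrm{KL}(P_g,P_0)\le Cc_0^2/h\le(\log J)/10$ for small $c_0$. ∎

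### A.4 Proof of Theorem 2

*(a) Step 1: one candidate is accurate.* Choose $\boldsymbol\gamma\in\Gamma$ within $n^{-2}$ of $\boldsymbol\beta$ in each index, and a grid value $\tilde s\in(s-1/n,s]$. Let $G^*$ be the corresponding candidate. We have $\mathcal F(s,L)\subset\mathcal F(\tilde s,2L)$.

The sine $\theta_j$ is the distance from $\boldsymbol\beta_j$ to the line through $\boldsymbol\beta_2$, so passing to $\boldsymbol\gamma$ changes it by at most $2n^{-2}$. An angle term with $\theta_j<1/n$ cannot attain the minimum in (1.2). It follows that the rate for $(\boldsymbol\gamma,\tilde s)$ is at most $Cr_n$.

Under the model $(\boldsymbol\gamma,\boldsymbol f)$, Proposition 1 bounds the expectation of $\|G^*-f_2(\mathbf X'\boldsymbol\gamma_2)\|_3^3$ by $Cr_n^3$. By Lemma 3 and Pinsker's inequality, the sample laws under $(\boldsymbol\gamma,\boldsymbol f)$ and $(\boldsymbol\beta,\boldsymbol f)$ are within $Cn^{-3/2}$ in total variation. The loss is bounded, and $\|f_2(\mathbf X'\boldsymbol\gamma_2)-F_2\|_3\le Cn^{-2}$. Under the true model, therefore,
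$$E\|G^*-F_2\|_3^3\le Cr_n^3.\tag{A.7}$$

*Step 2: a pointwise inequality.* For nonnegative numbers $F,G,\tilde G$, define $A,U,V$ as in Section 2.3. We claim that
$$V(F^3-A^3)\ge\tfrac12|U|^3-200|F-G|^3.\tag{A.8}$$
This is clear if $U=0$. Otherwise put $\eta=|F-G|$ and $y=F-A=U+(F-G)$.

If $\eta\le|U|/2$, then $y$ has the sign of $U$ and $|y|\ge|U|/2$. The claim follows from $F^2+FA+A^2\ge A^2$.

If $\eta>|U|/2$, then $|y|\le3\eta$. Since $F^2+FA+A^2\le5(A^2+y^2)$ and $|V|\le1$,
$$|V(F^3-A^3)|\le5|y|(U^2+y^2)\le195\eta^3.$$
Also $|U|^3/2\le4\eta^3$, which proves (A.8).

*Step 3: selection.* Condition on the first three subsamples. Put
$$S_0(G,\tilde G)=E_{\mathbf X}\{V(F_2^3-A^3)\},\qquad\zeta=\max_{G,\tilde G}|S(G,\tilde G)-S_0(G,\tilde G)|.$$
Since $EW_3^2\le C$, truncation changes the mean of $S$ by at most $C\sqrt{d/n}$. The bias $B_3$ contributes at most $C\|\Delta\|_1$.

The summands of $S$ have bounded variance and absolute value at most $C\sqrt{n/d}$. There are at most $e^{Cd}$ pairs. Bernstein's inequality and a union bound show that the expected maximal deviation of $S$ from its mean is at most $C\sqrt{d/n}$. With Lemma 1, we obtain $E\zeta\le C\sqrt{d/n}$.

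Write $\eta_*=\|G^*-F_2\|_3$ and $\hat G=\hat F_2^{Ad}$. Inequality (A.8), definition (2.9) and the antisymmetry of $S_0$ give
$$\tfrac1{16}\|G^*-\hat G\|_3^3-200\eta_*^3-\zeta\le S(G^*,\hat G)\le\max_{\tilde G}S(\tilde G,G^*)\le200\eta_*^3+\zeta.$$
Together with (A.7), this yields
$$E\|\hat F_2^{Ad}-F_2\|_3^3\le C(r_n^3+\sqrt{d/n}).$$
The bound for $j=2$ follows from Jensen's inequality. The bound for $j=1$ then follows from (2.3) and Lemma 1.

*(b)* Any prescribed pair of sines is realised by 2-sparse indices, so Theorem 1 gives the lower bound $cr_n$. It remains to prove the lower bound $c(d/n)^{1/6}$.

From the first $p-1$ coordinates, form $k-1$ disjoint blocks of size $B=\lfloor(p-1)/(k-1)\rfloor\ge\sqrt p$. Consider the $B^{k-1}$ unit vectors having one entry $(k-1)^{-1/2}$ in each block. At most $2^{k-1}B^{(k-1)/2}$ of them have inner product above $1/2$ with a given one. A greedy choice gives $J\ge(\sqrt B/2)^{k-1}$ vectors with pairwise inner products at most $1/2$. Since $p\ge n\ge n_0$, we have $\log J\ge cd$.

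For each chosen vector $\boldsymbol\gamma$, take
$$\boldsymbol\beta_2=\boldsymbol\gamma,\qquad\boldsymbol\beta_j=(1-\theta_j^2)^{1/2}\boldsymbol\gamma+\theta_j\mathbf e_p,\quad j=1,3.$$
Use the model $P_g$ with $g(u)=a(1+\sin u)$ and $a=c_0(d/n)^{1/6}$. For small $c_0$ these models lie in $\mathcal P_k(\theta_1,\theta_3)$. So does $P_0$, which does not depend on the indices. By (A.6) with $h=1$,
$$n\mathrm{KL}(P_g,P_0)\le Cc_0^2d\le(\log J)/10.$$

For jointly normal standard variables $Z_1,Z_2$ with correlation $\rho$,
$$E(\sin Z_1-\sin Z_2)^2=2e^{-1}(\sinh1-\sinh\rho).$$
Across two of our models, the inefficiency indices have correlation at most $1/2$. The frontier indices have correlation at most $(1+\theta_1^2)/2\le(1+2^{-2/3})/2<1$. Both targets are therefore pairwise at least $ca$ apart. They are also at least $ca$ from zero, their value under $P_0$. The testing bound of Section A.3 completes the proof. ∎

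### A.5 Proof of Theorem 3

Let $h=n^{-1/(6s+1)}$ and $g(u)=c_0h^s\chi(u/h)$. Consider the two models
$$\boldsymbol\beta=(\mathbf e_1,\mathbf e_2,\mathbf e_1),\qquad\boldsymbol f=(0,\ g,\ 1),$$
and
$$\boldsymbol\beta=(\mathbf e_2,\mathbf e_1,\mathbf e_2),\qquad\boldsymbol f=\big(\kappa_1g,\ 0,\ (1+\kappa_2g^2)^{1/2}\big).$$
As in Section A.3, both triples of links belong to $\mathcal F(s,L)$ for small $c_0$.

Both models have conditional mean $\kappa_1g(X_2)$ and conditional variance $1+\kappa_2g^2(X_2)$. By Lemma 3, the divergence between the two sample laws is at most
$$CnEg^6(X_2)\le Cc_0^6nh^{6s+1}=Cc_0^6\le1.$$
The values of $F_1(\mathbf 0)$ differ by $|\kappa_1|c_0h^s$, and those of $F_2(\mathbf 0)$ by $c_0h^s$. The two-point bound of Section A.3 gives the result. ∎
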